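# THE PRICE OF NO-REGRET ACQUISITION SELECTION IN BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Portfolio methods for Bayesian optimization (BO) choose an acquisition function at every iteration. From GP-Hedge to the recent LPG-UCB, which takes advice from a large language model, their theory rests on small regret with respect to one-step rewards. What this *selector regret* implies for the objective has remained unclear. We prove that it caps optimization progress. Consider any Gaussian process prior of bounded variance, noisy evaluations, and a portfolio containing the posterior-mean rule. After $T$ evaluations, every selector with regret $B$ has improved the expected value of its recommendation by $O(T^{1/4}+\sqrt B)$. The constant depends only on the noise level, and both terms are attained. Unrestricted policies can gain order $\sqrt T$, so a $\sqrt T$ regret guarantee can force a quadratic slowdown. This happens for the standard RBF and Matérn kernels in dimension $D$: a fixed design reaches a constant fraction of the optimum in $D$ evaluations, while every such selector needs $\Omega(D^2)$. For the RBF kernel, we also show that no selection among expected improvement, posterior mean, and upper confidence bounds of moderate width sustains a growth exponent above $1/4$, whatever reward it uses.

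## 1 INTRODUCTION

The choice of acquisition function (AF) can decide whether BO succeeds within its budget. Portfolio methods delegate this choice to an online learner. Each AF proposes a point, the proposals are scored by their predicted or observed values, and the learner tries to keep up with the best score (Hoffman et al., 2011). LPG-UCB (Anonymous, 2026) adds preferences supplied by a large language model (LLM) and proves sublinear dynamic regret for these scores. The user, however, cares about the point returned at the end. *What does small selector regret imply about optimization?*

Our starting point is a feature of LPG-UCB. Its portfolio contains PosMean, which optimizes the posterior mean and accounts for 55% of the reported selections. PosMean also has the highest expected one-step reward at every iteration. Selector regret therefore measures how much posterior mean a policy gives up, and a bound on it limits deliberate exploration.

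This observation alone settles little. Greedy queries also produce information, and on a large correlated domain there may be many uncertain points tied for the best posterior mean. *How much can be learned, and gained, without paying for exploration?*

We answer this question up to constant factors, uniformly over Gaussian priors. Our contributions are:

- **A sharp law.** The largest possible gain with $T$ noisy evaluations and selector regret $B$, capped at one per round, is $\Theta(T^{1/4}+\sqrt B)$ (Theorems 1 and 2). The upper bound holds for every kernel, domain, budget, and policy.
- **A quadratic separation for standard kernels.** Selectors with $O(\sqrt T)$ regret need $\Omega(D^2)$ evaluations for a task that a fixed design solves with $D$ (Corollaries 1 and 2).
- **A barrier for optimistic AFs.** For the RBF kernel, the exponent $1/4$ also limits arbitrary selection among expected improvement (EI), GP-UCB of moderate width, and PosMean. No assumption on selector regret is needed (Theorem 3).

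## 2 BACKGROUND

### 2.1 Bayesian Optimization

We maximize a function $f$ with Gaussian process (GP) prior $\mathrm{GP}(m_0,k)$ on a domain $\mathcal X$. After $t$ evaluations, the posterior has mean $m_t$, covariance $k_t$, and standard deviation $\sigma_t$. PosMean queries a maximizer $\hat x_t$ of $m_t$. GP-UCB maximizes $m_t+\beta\sigma_t$ (Srinivas et al., 2010). EI maximizes the posterior expectation of $(f(x)-y^\star)_+$ for an incumbent value $y^\star$.

### 2.2 Adaptive AF Selection

GP-Hedge (Hoffman et al., 2011) runs exponential weights on the posterior means of the proposals. No-PASt-BO discounts and normalizes these rewards (Vasconcelos et al., 2019). LMABO lets an LLM choose directly (Ngo et al., 2026), and LPG-UCB blends LLM scores with reward averages. Hoffman et al. already noted that the Hedge guarantee does not transfer to the optimization problem, and Sheikh (2026) repeats this caveat. We prove an implication in the opposite direction: the guarantee yields a lower bound on the number of evaluations.

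### 2.3 Greedy Bandits and the Cost of Exploration

Greedy policies can stop learning (Lai & Robbins, 1982; Banihashem et al., 2023). Slivkins et al. (2025) characterize when this happens for finite reward structures. A known optional-stopping argument for two arms (Slivkins, 2024, Theorem 10) is an ancestor of our martingale proof.

In incentivized exploration, the posterior mean given up is the payment owed to a myopic agent. Frazier et al. (2014) determine the reward–payment trade-off for discounted bandits with independent arms. Wang & Huang (2018) and H. Wang et al. (2021) prove logarithmic, instance-dependent payment lower bounds for finitely many arms. Bubeck et al. (2011) trade true cumulative regret against simple regret. We know of no earlier finite-budget bound on the progress of nearly greedy policies that holds for arbitrary correlations and improves on the elementary $\sqrt T$.

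### 2.4 Exploration in High-Dimensional BO

Mostly greedy rules often perform well empirically (De Ath et al., 2021), as does EI with lengthscales proportional to $\sqrt D$ (Hvarfner et al., 2024). Under noise, Kim et al. (2026) report benefits from added exploration and prove upper bounds in fixed dimension. Known negative results include linear cumulative regret of noise-free EI on a constructed function (J. Wang et al., 2026) and suboptimality of optimism for nonlinear ridge bandits (Rajaraman et al., 2024). Our separations concern the final recommendation under a correctly specified, standard GP prior.

## 3 METHODOLOGY

### 3.1 Selector Regret

At round $t$, each of $K$ arms proposes a point $x_t^{(i)}$, and the selector evaluates $x_t=x_t^{(I_t)}$. The selected arm is rewarded with its observed improvement over the incumbent. Every other arm receives the improvement predicted by the GP. The mean reward is thus
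$$\theta_{t,i}=m_{t-1}(x_t^{(i)})-y^\star_{t-1}.$$
We call these *raw rewards*. They are the rewards of LPG-UCB before its standardization and clipping.

Define
$$M_t=\max_x m_t(x),\qquad g_t=M_{t-1}-m_{t-1}(x_t).$$
If PosMean is in the portfolio, the dynamic selector regret is
$$R_T=\sum_{t\le T}\big(\max_i\theta_{t,i}-\theta_{t,I_t}\big)=\sum_{t\le T}g_t .$$
We work with the capped version
$$B_T=\mathbb E\sum_{t\le T}\min(g_t,1),$$
which is defined for any policy. It is at most $\mathbb ER_T$, and also at most the expected number of non-greedy rounds.

### 3.2 Optimization Gain and Information Gain

The best recommendation after $T$ rounds is $\hat x_T$. We measure its *gain* over the best prior recommendation:
$$G_T=\mathbb Ef(\hat x_T)-M_0=\mathbb EM_T-M_0 .$$
This is exactly the reduction in Bayesian simple regret. Crediting a policy with its best queried point instead would add at most $\sqrt{2\log T}$ when the prior variance is at most one. With noise variance $\tau^2$, the information collected is
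$$\Gamma_T=\tfrac12\,\mathbb E\sum_{t\le T}\log\big(1+\sigma_{t-1}^2(x_t)/\tau^2\big).$$

## 4 THEORETICAL ANALYSIS

We use three assumptions throughout.

1. **Gaussian prior.** $\mathcal X$ is a compact metric space, $m_0$ and $k$ are continuous, and $k(x,x)\le1$.
2. **Noisy evaluations.** $y_t=f(x_t)+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,\tau^2)$ and $\tau>0$.
3. **History-based decisions.** Each query is a measurable function of past data and of a random seed independent of $f$ and the noise.

An LLM may apply any computation to the history and the remaining budget. An initial design can be absorbed into the prior. No rotting or stationarity condition is imposed on the rewards.

**Theorem 1 (Selector regret caps progress).** *For every policy and all integers $T,h\ge1$,*
$$\tau G_T^2\;\le\;2\tau\Gamma_T\;\le\;6B_T+8hG_T+h+(4+2\tau)\Big(\frac T{h^2}+1\Big).\tag{1}$$
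*Consequently,*
$$G_T\le C_\tau T^{1/4}+\sqrt{6B_T/\tau},\tag{2}$$
*where $C_\tau$ depends only on $\tau$. One may take $C_1=20$.*

The content is the second inequality in (1). Informative, nearly greedy queries make $M_t$ fluctuate. Yet $M_t$ cannot fall below the average posterior mean of recent queries, and that average is already known accurately. Fluctuating above a nearly fixed floor forces an upward drift, and the total expected drift is only $G_T$. Appendix A gives the proof.

**Theorem 2 (Sharpness).** *There is $c_\tau>0$ with the following property. For every $T\ge1$ and $0\le B\le T$, some prior and policy satisfy $B_T\le B$ and*
$$G_T\ge c_\tau\big(T^{1/4}+\sqrt B\big).$$
*The first term is attained by PosMean alone, with suitable tie-breaking. If the constraint is $\mathbb ER_T\le B$, the same holds with $\sqrt B$ divided by $(\log eT)^{1/4}$.*

The instances are in Appendix B. Raising the regret allowance from zero to $\sqrt T$ therefore leaves the order of the best possible gain unchanged. A gain of order $\sqrt T$ requires *linear* selector regret.

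**Corollary 1 (Existing selectors).** *Let the portfolio contain PosMean, and let $\Delta_0=\max m_0-\min m_0$. Consider either*

- *LPG-UCB with raw rewards, all arms active, a common prior pseudo-count $n_0$, and arbitrary LLM scores in $[0,1]$; or*
- *GP-Hedge with rewards $m_{t-1}(x_t^{(i)})$ and learning rate $1/n_0$.*

*Then $\mathbb ER_T\le K\big(n_0+\Delta_0+6\sqrt{(1+\tau^2)T}\big)$. If $n_0+\Delta_0=O(\sqrt T)$, then $G_T=O(\sqrt K\,T^{1/4})$.*

The GP-Hedge rewards here are those used in the analysis of Hoffman et al. (2011). The other $K-1$ arms are unrestricted and may include a Bayes-optimal policy. See Appendix C.

## 5 HIGH-DIMENSIONAL PROBLEMS

Let $m_0=0$ and
$$k(x,x')=\int e^{-s|x-x'|^2/2}\,\nu(ds),\qquad \lambda=\int s\,\nu(ds)<\infty,$$
where $\nu$ is a probability measure on $(0,\infty)$. This class includes the RBF kernel, rational quadratic kernels, and Matérn kernels of smoothness greater than one. Take $\mathcal X=[-D^{-1/2},D^{-1/2}]^D$. After rescaling, this is the unit cube with a lengthscale proportional to $\sqrt D$.

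**Corollary 2 (Quadratic slowdown).** *There are $c,c'>0$, depending only on $\nu$ and $\tau$, such that:*

1. *$\mathbb E\max f\le\sqrt{\lambda D}$, and one fixed sequence of vertices achieves $G_t\ge c\sqrt t$ for all $t\le D$.*
2. *Every policy with $G_T\ge c\sqrt D$ has $T\ge c'D^2$ or $B_T\ge c'D$.*

*In particular, every selector with $B_T=O(\sqrt T)$, uniformly in $D$, needs $\Omega(D^2)$ evaluations to match what the fixed sequence achieves in $D$.*

The proof is in Appendix D. For fixed $K$, the conclusion applies to both selectors of Corollary 1. A large initial design can itself deliver a gain of order $\sqrt D$. Theorem 1 then applies to the resulting posterior, so any further gain of that order still costs such a selector $\Omega(D^2)$ evaluations.

## 6 SELECTION DYNAMICS OF OPTIMISTIC PORTFOLIOS

One could try to escape Theorem 1 by changing the reward or by removing PosMean. For the most common AFs, the exponent $1/4$ persists. Call a policy *$\beta$-optimistic* if every $x_t$ maximizes $m_{t-1}+\beta_t\sigma_{t-1}$ for some history-dependent $\beta_t\in[0,\beta]$.

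**Theorem 3 (Barrier for optimistic selection).** *Let $m_0=0$ and $k(x,x')=e^{-|x-x'|^2/2}$. Let $\mathcal X$ be the centered ball of radius $\varrho\ge1$ in any dimension. For $\beta\ge1$ and $\alpha>1/4$, every $\beta$-optimistic policy satisfies*
$$\Pr\big(M_t\ge t^\alpha\text{ for all }\sqrt T\le t\le T\big)\le C'_\tau\,\beta^2\log(2+\varrho)\,T^{1/2-2\alpha}.$$
*EI with any incumbent $y^\star_{t-1}\le M_{t-1}$ is $\beta$-optimistic up to time $T$, with $\beta=1+\sqrt{\log(1+T/\tau^2)}$.*

Appendix E gives the proof. The incumbent condition includes the usual noisy choice, the best posterior mean among evaluated points.

For fixed $\varrho$, the probability therefore tends to zero under every selector among PosMean, EI, and GP-UCB with polylogarithmic width. For the fixed design of Corollary 2, the same probability tends to one for every $\alpha<1/2$, provided $D\ge T$. Unlike Theorem 1, this result rules out sustained faster growth and does not bound the gain at one prescribed budget.

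## 7 CONCLUSIONS

Under noise, selector regret is the resource that pays for optimization progress beyond $T^{1/4}$. In high dimension, an efficient selector must give up posterior mean in a constant fraction of its rounds. Minimizing regret for one-step improvement prevents this.

The results assume a correct, fixed GP prior and an LLM with no knowledge of $f$ beyond that prior and the data. Corollary 1 does not cover the standardized and clipped rewards of the LPG-UCB implementation, although Theorem 1 applies to that policy through its value of $B_T$. Noise is essential: without it, PosMean alone can gain order $\sqrt T$ (Appendix B.1). The results thus do not conflict with good performance of exploitative selectors on noise-free benchmarks.

## A GAIN ANALYSIS

### A.1 Setting and Notation

Write $G=G_T$, $B=B_T$, $\bar g_t=\min(g_t,1)$, and $\kappa=\sqrt{2\pi}$. Let $\mathcal F_t$ be generated by the seed and the first $t$ observations. Choose all maximizers measurably. Set
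$$v_t=\sigma_{t-1}^2(x_t),\qquad \xi_t=\frac{y_t-m_{t-1}(x_t)}{\sqrt{v_t+\tau^2}},\qquad \phi_t=\frac{k_{t-1}(\cdot,x_t)}{\sqrt{v_t+\tau^2}} .$$
Then $\xi_t$ is standard normal and independent of $\mathcal F_{t-1}$, and
$$m_t=m_{t-1}+\xi_t\phi_t,\qquad k_t=k_{t-1}-\phi_t\otimes\phi_t .$$

For a finitely supported measure $\pi$, let $m_t(\pi)$ and $\phi_t(\pi)$ denote integrals against $\pi$. Let $\sigma_t(\pi)=(\iint k_t\,d\pi\,d\pi)^{1/2}$, which is a seminorm in $\pi$. On every trajectory,
$$\sum_{t>s}\phi_t(\pi)^2\le\sigma_s(\pi)^2,\qquad \sigma_s\Big(\sum_{t\in S}\delta_{x_t}\Big)\le\tau\sqrt{|S|}\quad\text{for }S\subseteq\{1,\dots,s\}.\tag{3}$$
The first bound follows by telescoping and gives $|\phi_t(x)|\le1$. The second holds because the posterior covariance at the queried points is $\tau^2\mathbf K(\mathbf K+\tau^2I)^{-1}\preceq\tau^2I$, where $\mathbf K$ is their prior Gram matrix.

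Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space, and write $k_x=k(\cdot,x)$. This norm dominates the supremum norm. We have
$$k_t(\cdot,x)=\Sigma_tk_x,\qquad \Sigma_t=\Big(I+\tau^{-2}\sum_{s\le t}k_{x_s}\otimes k_{x_s}\Big)^{-1},\qquad (1+t/\tau^2)^{-1}I\preceq\Sigma_t\preceq I.\tag{4}$$
Hence $\|\phi_t\|^2\le v_t/(v_t+\tau^2)$. By orthogonality of martingale increments,
$$G^2\le\mathbb E\|m_T-m_0\|^2\le\mathbb E\sum_{t\le T}\frac{v_t}{v_t+\tau^2}\le\min(T,2\Gamma_T).\tag{5}$$
This is a standard information bound (compare Russo & Zou, 2016).

Put $a_t=\phi_t(x_t)=v_t/\sqrt{v_t+\tau^2}$. Since $\log(1+u)\le u/\sqrt{1+u}$ for $u\ge0$,
$$2\tau\Gamma_T\le\mathbb E\sum_{t\le T}a_t.\tag{6}$$
It remains to bound the right-hand side.

### A.2 Query–Maximizer Contribution

Define $b_t=\phi_t(\hat x_{t-1})$ and $d_t=M_t-m_t(\hat x_{t-1})\ge0$. Then
$$M_t=M_{t-1}+\xi_tb_t+d_t,\qquad \mathbb E\sum_{t\le T}d_t=G.\tag{7}$$
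Because $M_t\ge m_t(x_t)$ and $d_t\ge0$, we have $d_t\ge(\xi_t(a_t-b_t))_+-g_t$. Taking conditional expectations gives
$$a_t-b_t\le\kappa\big(\mathbb E[d_t\mid\mathcal F_{t-1}]+g_t\big).$$
Since also $a_t-b_t\le2\le\kappa$, we may replace $g_t$ by $\bar g_t$. Thus
$$\mathbb E\sum_{t\le T}(a_t-b_t)\le\kappa(G+B).\tag{8}$$

### A.3 Random Blocks and Anchors

Extend the process beyond $T$ with fresh normals $\xi_t$, with $\phi_t=0$, and with $x_t=\hat x_{t-1}$. Then $b_t=d_t=g_t=0$ for $t>T$.

Set $s_0=0$. Let $s_{i+1}$ be the first $t>s_i$ at which
$$\Big|\sum_{s_i<r\le t}\operatorname{sign}\xi_r\Big|=h.$$
Block $i$ consists of the rounds $\mathcal T_i=\{s_i+1,\dots,s_{i+1}\}$. Its length $\ell_i$ is an exit time of a simple random walk. Hence $\ell_i$ is independent of $\mathcal F_{s_i}$, with $\ell_i\ge h$ and $\mathbb E\ell_i=h^2$. The maximal Hoeffding inequality gives $\Pr(h^2/\ell_i>z)\le2e^{-z/2}$, so
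$$\mathbb E\ell_i^{-1}\le4/h^2,\qquad\mathbb E\ell_i^{-1/2}\le2/h.\tag{9}$$

Below, $\sum_i'$ denotes the sum over blocks with $s_i<T$. The last such block ends, in expectation, at most $h^2$ rounds after $T$. Wald's identity gives
$$\mathbb E\sum\nolimits_i'1\le T/h^2+1.\tag{10}$$

Let $x_t'=x_t$ if $g_t\le1$, and $x_t'=\hat x_{t-1}$ otherwise. Define the *anchors*, which are probability measures, by
$$\pi_0=\delta_{\hat x_0},\qquad \pi_{i+1}=\frac{h\,\delta_{\hat x_{s_i}}+\sum_{t\in\mathcal T_i}\delta_{x_t'}}{h+\ell_i}.$$
The anchor $\pi_i$ is $\mathcal F_{s_i}$-measurable. Its deficit is $Z_i=M_{s_i}-m_{s_i}(\pi_i)\ge0$, with $Z_0=0$. We claim that
$$\mathbb E\sum\nolimits_i'Z_i\le G+B/h.\tag{11}$$

To prove this, fix a block starting at $s=s_i$. Let
$$\pi^{(j)}=\frac{h\delta_{\hat x_s}+\sum_{r=1}^j\delta_{x'_{s+r}}}{h+j},\qquad Y_j=M_{s+j}-m_{s+j}(\pi^{(j)})\ge0.$$
Write $t=s+j$ and $\eta=1/(h+j)$. The measure $\pi^{(j)}=(1-\eta)\pi^{(j-1)}+\eta\delta_{x'_t}$ is known before $y_t$ is observed. Therefore
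$$\mathbb E[Y_j-d_t\mid\mathcal F_{t-1}]=M_{t-1}-m_{t-1}(\pi^{(j)})\le(1-\eta)Y_{j-1}+\eta\bar g_t\le Y_{j-1}+\bar g_t/h .$$
Since $Y_0=0$, optional stopping and Fatou's lemma give
$$\mathbb E[Z_{i+1}\mid\mathcal F_s]\le\mathbb E\Big[\sum_{t\in\mathcal T_i}(d_t+\bar g_t/h)\Bigm|\mathcal F_s\Big].$$
Summing over blocks proves (11).

### A.4 Anchor Contribution

Let $n_i$ count the rounds of block $i$ with $g_t>1$, so that $\mathbb E\sum_in_i\le B$. If $s_{i+1}<T$, the triangle inequality and (3) give
$$\sigma_{s_{i+1}}(\pi_{i+1})\le\frac{h+\tau\sqrt{\ell_i}+n_i}{h+\ell_i}\le\frac h{\ell_i}+\frac\tau{\sqrt{\ell_i}}+\frac{n_i}{2h}.$$
Also $\sigma_0(\pi_0)\le1$. By Cauchy–Schwarz and (3),
$$\sum_{t\in\mathcal T_i}\phi_t(\pi_i)\le\sqrt{\ell_i}\,\sigma_{s_i}(\pi_i).$$
Given $\mathcal F_{s_i}$, the right-hand side has mean at most $h\sigma_{s_i}(\pi_i)$. Combining these bounds with (9) and (10) gives
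$$\mathbb E\sum\nolimits_i'\sum_{t\in\mathcal T_i}\phi_t(\pi_i)\le h+(4+2\tau)\Big(\frac T{h^2}+1\Big)+\frac B2.\tag{12}$$

### A.5 Fluctuation Contribution

Fix block $i$, and write $\mathbb E_i$ for expectation given $\mathcal F_{s_i}$. Set
$$c_t=b_t-\phi_t(\pi_i),\qquad N=\sum_{t\in\mathcal T_i}\xi_tc_t,\qquad W=\sum_{t\in\mathcal T_i}\operatorname{sign}\xi_t .$$
The $c_t$ are predictable, bounded, and zero after $T$. The partial sums of $W$ are bounded by $h$. Optional stopping therefore yields
$$\mathbb E_iN=0,\qquad\mathbb E_i[NW]=\sqrt{2/\pi}\;\mathbb E_i\sum_{t\in\mathcal T_i}c_t .$$

A maximum dominates every average. By (7),
$$0\le M_{s_{i+1}}-m_{s_{i+1}}(\pi_i)=Z_i+N+\sum_{t\in\mathcal T_i}d_t .$$
Hence
$$\mathbb E_i|N|=2\,\mathbb E_i(-N)_+\le2\Big(Z_i+\mathbb E_i\sum_{t\in\mathcal T_i}d_t\Big).$$
Since $|W|=h$, it follows that
$$\mathbb E_i\sum_{t\in\mathcal T_i}c_t\le\kappa h\Big(Z_i+\mathbb E_i\sum_{t\in\mathcal T_i}d_t\Big).$$
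Summing over blocks and using (7) and (11),
$$\mathbb E\sum\nolimits_i'\sum_{t\in\mathcal T_i}c_t\le2\kappa hG+\kappa B.\tag{13}$$

### A.6 Gain Bound

*Proof of Theorem 1.* In block $i$ we have $a_t=(a_t-b_t)+\phi_t(\pi_i)+c_t$. Add (8), (12), and (13), and use $2\kappa+\frac12<6$ and $\kappa(1+2h)<8h$. Together with (5) and (6), this proves (1).

Now take $h=\lceil T^{1/4}\rceil\le2T^{1/4}$. Then
$$\tau G^2\le16T^{1/4}G+6B+(10+4\tau)\sqrt T .$$
Solving this quadratic inequality gives (2) with $C_\tau=16/\tau+\sqrt{4+10/\tau}$. ∎

## B DETAILS OF THE MATCHING INSTANCES

In both instances $w\sim\mathcal N(0,I_n)$, and $\mu_t=\mathbb E[w\mid\mathcal F_t]$. A coordinate that has appeared in no query retains its prior distribution.

### B.1 Gain without Regret

Let $n=\lfloor\sqrt T\rfloor$ and $f(x)=w\cdot x/\sqrt n$ on $[-1,1]^n$. Use $n$ phases of $n$ rounds each. In phase $j$, set $x_{t,i}=\operatorname{sign}\mu_{t-1,i}\in\{\pm1\}$ for $i\le j$, and $x_{t,i}=0$ for $i>j$. Play greedily in any remaining rounds. Every query maximizes the posterior mean, so $R_T=0$.

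Let $X$ have rows $x_t^\top/\sqrt n$ for $t\le n^2$. Column $j$ vanishes before phase $j$ and has unit norm within that phase. Stack $X/\tau$ above $I_n$. Column $j$ of the stacked matrix is at squared distance at least $1+\tau^{-2}$ from the span of the later columns, since those vanish on phase $j$ and on identity row $j$. By the determinant formula for information gain,
$$2\Gamma_T\ge\mathbb E\log\det(I+\tau^{-2}X^\top X)\ge n\log(1+\tau^{-2}).$$

Apply (1) with $h=\lceil AT^{1/4}\rceil$ and $A=A(\tau)$ large. For large $T$, the terms not involving $G_T$ total at most half of $\tau n\log(1+\tau^{-2})$. Thus $G_T\ge c_\tau T^{1/4}$. For the finitely many smaller $T$, the first query already has positive gain, so it suffices to decrease $c_\tau$.

Without noise, take $n=T$ and phases of length one. The same greedy rule learns $w$ exactly and gains $\sqrt{2T/\pi}$.

### B.2 Gain from Regret

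For $1\le n\le T$, let $\mathcal X=[-1,1]^n\times\{1,\dots,n\}$ and
$$f(u,j)=\tfrac12\big(w\cdot u/\sqrt n+w_j\big).$$
At round $t\le n$, query $(\operatorname{sign}\mu_{t-1},t)$, now with $\operatorname{sign}0=0$. Play greedily afterwards. Then $B_T\le n$. For $t\le n$ we have $g_t=\frac12\max_j\mu_{t-1,j}$, so
$$\mathbb ER_T\le\frac n2\,\mathbb E\max_jw_j\le n\sqrt{\log n}.$$

Coordinate $t$ first appears in round $t$, and $\mu_{t,t}=\xi_t/(2\sqrt{v_t+\tau^2})$. By Jensen's inequality, $\mathbb E|\mu_{T,t}|\ge(2\pi(1+\tau^2))^{-1/2}$. Recommending $(\operatorname{sign}\mu_T,1)$ gives
$$G_T\ge\frac{\sqrt n}{2\sqrt{2\pi(1+\tau^2)}}.$$

*Proof of Theorem 2.* Take $n=\lfloor B\rfloor$ for the capped constraint, or $n=\lfloor B/\sqrt{\log eT}\rfloor$ for the uncapped one. Use the better of the two instances, and use B.1 if $n=0$. ∎

## C DETAILS OF THE SELECTOR REGRET BOUNDS

*Proof of Corollary 1.* Let arm 1 be PosMean. Put
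$$g_{t,i}=M_{t-1}-m_{t-1}(x_t^{(i)}),\qquad L_{t,i}=\sum_{s\le t}g_{s,i},\qquad g^*=\max_{t\le T,\,i}g_{t,i}.$$
Since $g^*\le\Delta_0+2\max_{t\le T}\|m_t-m_0\|$, Doob's inequality and (5) give $\mathbb Eg^*\le\Delta_0+4\sqrt T$.

*LPG-UCB.* All arms have the same update count, and hence the same confidence bonus. The selected arm therefore maximizes its cumulative reward plus $n_0$ times its LLM score. Comparing with arm 1, selection of arm $i$ at round $t$ implies $L_{t-1,i}\le n_0+U_{t-1,i}$, where
$$U_{t,i}=\sum_{s\le t}\big(\mathbf 1\{I_s=i\}-\mathbf 1\{I_s=1\}\big)\big(y_s-m_{s-1}(x_s)\big).$$
This martingale satisfies $\mathbb E\max_{t\le T}|U_{t,i}|\le2\sqrt{(1+\tau^2)T}$. Apply the comparison at the last selection of arm $i$. That arm contributes at most $n_0+\max_t|U_{t,i}|+g^*$ to $R_T$.

*GP-Hedge.* Let $\eta=1/n_0$. Comparing weights with arm 1, arm $i$ is selected with probability at most $e^{-\eta L_{t-1,i}}$. The inequality $g\le(1/\eta+g)(1-e^{-\eta g})$ and telescoping give
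$$\sum_te^{-\eta L_{t-1,i}}g_{t,i}\le n_0+g^*.$$

In both cases, sum over arms, take expectations, and apply (2). ∎

## D DETAILS OF THE HIGH-DIMENSIONAL SEPARATION

*Proof of Corollary 2.* Part 2 follows from (2), so we prove part 1.

We have $\mathbb E(f(x)-f(x'))^2\le\lambda|x-x'|^2$. Sudakov–Fernique comparison with the linear process $\sqrt\lambda\,w\cdot x$ gives $\mathbb E\max f\le\sqrt{\lambda D}$.

*The design.* Vertices have unit length. Between two vertices, $k$ is a $\lambda$-Lipschitz function of $\rho=x\cdot x'$. For a uniform random vertex $x$, we have $\mathbb E\rho=0$ and $\mathbb E\rho^2=1/D$, so $\mathbb E[\rho\,k(x,x')]\le\lambda/D$. We can therefore choose deterministic vertices one at a time such that
$$\sum_{s<t}(x_t\cdot x_s)\,k(x_t,x_s)\le\lambda(t-1)/D .$$
For $t\le D$, the vector $V=\sum_{s\le t}y_sx_s$ then satisfies $\mathbb E|V|^2\le(1+\tau^2+\lambda)t$.

*The posterior gradient.* The mean-square derivatives of $f$ exist because $\lambda<\infty$. With $\lambda_1=\int se^{-s/2}\nu(ds)>0$, we have $\operatorname{Cov}(\partial_if(0),V_i)=\lambda_1t/D$. The centered Gaussian variable $\partial_im_t(0)=\mathbb E[\partial_if(0)\mid\mathcal F_t]$ thus has standard deviation at least $\lambda_1t/(D\sqrt{\mathbb EV_i^2})$. Convexity of $u\mapsto u^{-1/2}$ gives
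$$D^{-1/2}\,\mathbb E|\nabla m_t(0)|_1\ge c_1\sqrt t,\qquad c_1=\lambda_1\sqrt{\frac2{\pi(1+\tau^2+\lambda)}} .$$

*The recommendation.* For $|z|=\epsilon$, let $\omega(\epsilon)$ be the norm of the functional $u\mapsto u(z)-u(0)-z\cdot\nabla u(0)$. Direct computation gives
$$\omega(\epsilon)^2=\int\big(2-2e^{-s\epsilon^2/2}+s\epsilon^2-2s\epsilon^2e^{-s\epsilon^2/2}\big)\,\nu(ds).$$
This does not depend on $D$, and it is $o(\epsilon^2)$ by dominated convergence. Fix $\epsilon\le1$ with $\omega(\epsilon)\le c_1\epsilon/2$, and take $z=\epsilon D^{-1/2}\operatorname{sign}\nabla m_t(0)\in\mathcal X$. Since $\mathbb Em_t(0)=0$ and $\mathbb E\|m_t\|\le\sqrt t$,
$$G_t\ge\mathbb Em_t(z)\ge\tfrac12c_1\epsilon\sqrt t .\qquad∎$$

For this fixed design, (3) shows that $M_t$ is a 1-Lipschitz function of $(\xi_1,\dots,\xi_t)$. Hence $\Pr(M_t<c\sqrt t/2)\le e^{-c^2t/8}$. The cube lies in the unit ball, so a union bound proves the comparison stated after Theorem 3.

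## E DETAILS OF THE SELECTION DYNAMICS ANALYSIS

We show that optimistic queries stay close to a slowly growing subspace. We then compare with an experiment that sees $f$ only on that subspace. Revealing an isotropic field along adaptively chosen directions is a known device (see Benning & Döring, 2024). The Gaussian and entropy inequalities used below can be found in Boucheron et al. (2013).

### E.1 A Growing Subspace

Modify the policy so that it queries the origin forever once $M_t<t^\alpha$ at some $t\ge\sqrt T$. This does not change the probability in Theorem 3. Call round $t$ *active* if $t-1\ge\sqrt T$ and this switch has not occurred. In an active round, $M_{t-1}\ge H_t:=(t-1)^{1/4}$.

Regard $f$ as defined on all of $\mathbb R^D$, and start from the subspace $E_0=\{0\}$. Let $p_t\in\mathcal X$ be the orthogonal projection of $x_t$ onto $E_{t-1}$. Put
$$q_t=e^{-|x_t-p_t|^2/2},\qquad r_t=\sqrt{1-q_t^2},$$
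$$\zeta_t=\frac{f(x_t)-q_tf(p_t)}{r_t},\qquad \bar\zeta_t=\frac{m_{t-1}(x_t)-q_tm_{t-1}(p_t)}{r_t},$$
with $\zeta_t=\bar\zeta_t=0$ if $r_t=0$. Given $\mathcal F_{t-1}$, the variable $\zeta_t$ has mean $\bar\zeta_t$ and variance at most one.

Call round $t$ *expanding* if it is active and $r_t\ge6\beta/H_t$. In that case let $E_t=E_{t-1}+\mathbb Rx_t$. Otherwise let $E_t=E_{t-1}$. Let $J$ count the expanding rounds. On every trajectory,
$$\sum_{\text{non-expanding}}r_t^2\le\sqrt T+1+72\beta^2\sqrt T\le74\beta^2\sqrt T.\tag{14}$$

In an expanding round, $H_t\ge6\beta$. Comparing the acquisition value at $x_t$ with those at $\hat x_{t-1}$ and $p_t$ gives
$$m_{t-1}(x_t)\ge M_{t-1}-\beta\ge\tfrac56H_t,$$
$$m_{t-1}(p_t)-m_{t-1}(x_t)\le\beta\|k_{x_t}-k_{p_t}\|\le\sqrt2\,\beta r_t.$$
Since $1-q_t\ge r_t^2/2$, it follows that
$$\bar\zeta_t\ge\tfrac5{12}r_tH_t-\sqrt2\,\beta\ge1.\tag{15}$$

### E.2 A Comparison Experiment

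Let $P$ be the joint law of the seed, $f$, and the observations. Define $Q$ with the same prior and policy, except that a non-expanding round returns
$$y_t=q_tf(p_t)+r_t\bar\zeta_t+\varepsilon_t .$$
Under $Q$, the quantities $m_t$, $E_t$, and $\bar\zeta_t$ are the same functions of the data as under $P$. The chain rule for relative entropy and (14) give
$$\mathrm{KL}(P\|Q)=\frac1{2\tau^2}\,\mathbb E_P\sum_{\text{non-expanding}}r_t^2(\zeta_t-\bar\zeta_t)^2\le\Lambda:=\frac{37\beta^2\sqrt T}{\tau^2}.$$

Let $E$ be a fixed subspace with orthogonal projection $\Pi$. For $x'\in E$, the kernel factors as $k(x,x')=e^{-|x-\Pi x|^2/2}k(\Pi x,x')$. Hence the residual field
$$f(x)-e^{-|x-\Pi x|^2/2}f(\Pi x)$$
is independent of $f|_E$. Its law is invariant under orthogonal maps that fix $E$ pointwise.

Under $Q$, the subspace $E_t$ is determined before round $t$, and that round uses $f$ only through $f|_{E_t}$. By induction, given the seed, the data up to time $t$, and $f|_{E_t}$, the residual field has the same law as for a fixed subspace. This has two consequences under $Q$.

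**(a)** In an expanding round, $\zeta_t$ is standard normal given the past and $f|_{E_{t-1}}$. The variables $\zeta_s$ from earlier expanding rounds are measurable with respect to this information.

**(b)** List the orthonormal directions in the order they are added. Append the new direction of $\hat x_T$, if there is one, and complete measurably to an orthonormal basis $u_1,\dots,u_D$. Each $u_j$ depends on $f$ only through its restriction to the span of the earlier directions. By invariance of the residual and induction on $j$, the field $\tilde f(z)=f(\sum_jz_ju_j)$ has law $\mathrm{GP}(0,k)$.

Let $S_j$ be the maximum of $\tilde f$ over the ball of radius $\varrho$ in the first $\min(j,D)$ coordinates. On every trajectory, $f(\hat x_T)\le S_{J+1}$. The canonical metric of $\tilde f$ is at most $\min(|z-z'|,\sqrt2)$. By (b) and Dudley's entropy bound,
$$\mathbb E_QS_j\le e_j:=C\sqrt{j\log(2+\varrho)}.$$
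Gaussian concentration gives $Q(S_j-e_j>u)\le e^{-u^2/2}$ for $u\ge0$, so
$$\mathbb E_Q\exp\big(\tfrac14(S_j-e_j)_+^2\big)\le2.\tag{16}$$

### E.3 Growth Bound

*Proof of Theorem 3.* We apply the entropy inequality $\mathbb E_PF\le\Lambda+\log\mathbb E_Qe^F$ twice.

First take $F=\sum_{\text{expanding}}(\zeta_t-\frac12)$. By (a), $\mathbb E_Qe^F=1$. By (15), $\mathbb E_PF\ge\frac12\mathbb E_PJ$. Thus $\mathbb E_PJ\le2\Lambda$.

Next take $F=\frac14(S_{J+1}-e_{J+1})_+^2-(J+1)$. By (16), $\mathbb E_Qe^F\le2\sum_{j\ge1}\exp(-j)<2$. Thus
$$\mathbb E_P(S_{J+1}-e_{J+1})_+^2\le4(3\Lambda+2).$$

Since $M_T=\mathbb E_P[f(\hat x_T)\mid\mathcal F_T]$, Jensen's inequality gives
$$\mathbb E_P(M_T)_+^2\le2\,\mathbb E_Pe_{J+1}^2+8(3\Lambda+2)\le C'_\tau\,\beta^2\log(2+\varrho)\sqrt T .$$
The event in the theorem implies $M_T\ge T^\alpha$. Markov's inequality proves the probability bound.

It remains to treat EI. Its value is $\Psi(m_{t-1}(x)-y^\star_{t-1},\sigma_{t-1}(x))$, where $\Psi(u,s)=\mathbb E(u+s\xi)_+$ for a standard normal $\xi$. The function $\Psi$ is convex. Its gradient is $(\Phi(z),\Phi'(z))$, where $z=u/s$ and $\Phi$ is the normal distribution function. By the supporting-plane inequality at an EI maximizer $x_t$, that point also maximizes $m_{t-1}+\beta_t\sigma_{t-1}$, where
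$$\beta_t=\Phi'(z_t)/\Phi(z_t)\le1+(-z_t)_+ .$$
By (4) and $y^\star_{t-1}\le M_{t-1}$, the EI value at $\hat x_{t-1}$ is at least $\Phi'(0)(1+T/\tau^2)^{-1/2}$. If $z_t<0$, the EI value at $x_t$ is at most $\Phi'(z_t)$. Comparing the two gives $z_t^2\le\log(1+T/\tau^2)$ in that case, which proves the stated bound on $\beta_t$. ∎
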